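\documentclass[a4paper,DIV=11,abstract=true]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cov}{\mathcal{C}_{00}}
\newcommand{\hCov}{\widehat{\mathcal{C}}_{00}}
\newcommand{\hT}{\widehat{\mathcal{T}}_{\mathbb{H}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{An elementary analysis of the kernel-based\\ approximation of differential operators}
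\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koopman generators and Schrödinger operators can be represented in a reproducing kernel Hilbert space and estimated from data. Klus, Nüske, and Hamzi showed that this representation is a Galerkin projection, that its empirical version leads to an eigenvalue problem for Gram matrices, and that the estimates converge. We give a short proof of these results that imports no theorem on derivatives of kernels and no vector-valued ergodic or concentration theorem. Derivatives are handled by one application of the Cauchy--Schwarz inequality, and the error bound comes from the convexity of $t \mapsto \cosh\sqrt{t}$. The argument also halves the numerical constant in the error bound, and the resulting constant is optimal.
\end{abstract}

\section{Introduction}

Eigenfunctions of the Koopman generator describe the slow processes of a diffusion, and those of the Schrödinger operator describe the stationary states of a quantum system. \emph{Generator extended dynamic mode decomposition} (gEDMD) \cite{gEDMD} approximates the former using data and a finite dictionary. Klus, Nüske, and Hamzi \cite{KNH} replaced the dictionary by a reproducing kernel Hilbert space (RKHS) and treated both operators at once. Their main result is stated as a sequence of four lemmas \cite[Lemmas 3.2, 3.5, 3.7, 3.8]{KNH}: a Galerkin identity, a reduction to Gram matrices, almost sure convergence, and an error bound of order $M^{-1/2}$ for $M$ independent samples. We collect all four in Theorem~\ref{thm:main}.

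The original proof rests on three external results, namely Zhou's derivative reproducing property \cite{Zhou}, Chacon's ergodic theorem in Banach spaces \cite{Chacon}, and Pinelis' concentration inequality \cite{Pinelis}, applied as in \cite{RBD}. Later work on learning generators \cite{PVB, Kostic} also takes the derivative reproducing property as its starting point, and vector-valued limit theorems are likewise quoted for kernel Koopman operators in \cite{Philipp}. Other proofs of these tools are available. The reproducing property can be obtained by showing that difference quotients of the feature map converge in the RKHS \cite{SC, EGR} and iterating for higher derivatives. A concentration bound can be deduced from McDiarmid's inequality \cite[Proposition 12]{Bach}. Recently, Juškevičius and Šileikis \cite{JS} recovered Pinelis' inequality from a comparison with Rademacher sums, using the dimension reduction theorem of Kallenberg and Sztencel \cite{KS}. We need none of these results. Our contributions are:
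\begin{itemize}[itemsep=0ex]
\item We obtain the reproducing property for all orders at once from a scalar inequality. There is no induction, and convergence of difference quotients in the RKHS never has to be shown.
\item We read off both the Galerkin identity and the matrix eigenvalue problems from one pointwise formula.
\item We prove the error bound by running Hoeffding's scalar convexity argument \cite{Hoeffding} on the \emph{squared} norm. This gives the optimal constant $\sqrt{2}$ in place of $2\sqrt{2}$.
\end{itemize}
Beyond calculus and the basics of Hilbert spaces and integration, we use only the scalar law of large numbers or the scalar ergodic theorem.

Several ingredients are not ours. The operators and matrices are those of \cite{KNH}, and viewing the estimates as sample means of Hilbert--Schmidt operators follows \cite{RBD, KNH}. Inequality \eqref{eq:bound} below is known as a consequence of the reproducing property \cite[Corollary 4.36]{SC}; we reverse the order of deduction. The finite-dimensional approximation in Section~\ref{sec:analysis} is the classical approach to vector-valued laws of large numbers, cf.\ \cite{Mourier}. Convexity in a squared variable is a familiar device for Rademacher sums, cf.\ \cite{Eaton}, and the use of the hyperbolic cosine of the norm is taken from \cite{Pinelis}.

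Section~\ref{sec:setting} fixes the setting and derives the reproducing property. The theorem is stated and proved in Section~\ref{sec:main}. Two examples follow in Section~\ref{sec:applications} and a brief summary in Section~\ref{sec:conclusion}.

\section{Differential operators and reproducing kernel Hilbert spaces}
\label{sec:setting}

We keep the notation of \cite{KNH} as far as possible, see Table~\ref{tab:notation}.

\begin{table}[tb]
\centering
\caption{Main symbols.}
\label{tab:notation}
\begin{tabular}{ll}
\hline
$\X$, $\mu$ & state space and sampling measure \\
$k$, $\phi$, $\HH$ & kernel, feature map, and RKHS \\
$\T$, $q_x$ & differential operator and integrand of its bilinear form \\
$Z_0(x)$, $Z_1(x)$ & finite-rank operators attached to a point $x$ \\
$\Cov$, $\T_\HH$ & their means with respect to $\mu$ \\
$\hCov$, $\hT$ & their sample means \\
\hline
\end{tabular}
\end{table}

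\subsection{Second-order differential operators}

Let $\X \subset \R^d$ be open\footnote{Sets contained in the closure of their interior are also allowed if derivatives are understood as continuous extensions. Inequality \eqref{eq:bound} then extends to the boundary by continuity, and nothing else changes.} and let $\mu$ be a probability measure on $\X$ with density proportional to $e^{-F}$. We consider
\begin{equation*}
\T f = -\tfrac{1}{2} e^{F} \nabla \cdot \big(e^{-F} a \nabla f\big) + J \cdot \nabla f + W f = \sum_{\abs{\alpha} \le 2} c_\alpha D^\alpha f
\end{equation*}
on a domain $\mathcal{D}(\T) \subset L^2_\mu$. The coefficients are measurable, and $a = \sigma\sigma^\top$, where $\sigma$ has columns $\sigma_1, \dots, \sigma_d$. Negative Koopman generators have $W \equiv 0$, and Schrödinger operators have constant $F$. As in \cite{KNH}, there are two cases, which require derivatives up to different orders $p$:
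\begin{alignat*}{3}
&\text{general case:} \quad & p &= 2, \quad & q_x(f,g) &= (\T f)(x)\, g(x), \\
&\text{symmetric case } (J \equiv 0)\text{:} \quad & p &= 1, \quad & q_x(f,g) &= \big(\tfrac{1}{2} \nabla f^\top a \nabla g + W f g\big)(x).
\end{alignat*}
In both cases
\begin{equation} \label{eq:green}
\ip{\T f}{g}_\mu = \int q_x(f,g) \, \dd\mu(x), \qquad f, g \in \mathcal{D}(\T).
\end{equation}

\begin{remark} \label{rem:green}
In the general case, \eqref{eq:green} is a tautology. In the symmetric case, it is Green's formula without boundary terms, which \cite{KNH} adopts formally and which we take as the standing convention on $\mathcal{D}(\T)$. It holds by definition for the operator associated with the form, e.g., with Dirichlet or Neumann conditions. Some such convention is necessary: for $\X = (0,1)$, $a = 1$, $F = W = 0$, and $f(x) = g(x) = x$, the two sides are $0$ and $\frac{1}{2}$. Appendix~\ref{sec:proofs} gives a sufficient condition on $\R^d$.
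\end{remark}

\subsection{Derivative reproducing properties}

Let $k \in C^{2p}(\X \times \X)$ be a symmetric positive definite kernel with RKHS $\HH$, and put $\phi(x) = k(x, \cdot)$. Thus $f(x) = \ip{\phi(x)}{f}_\HH$, and $\HH_0 = \operatorname{span}\{\phi(x) : x \in \X\}$ is dense in $\HH$. Since $k$ is continuous, so is $\phi$, and $\HH$ is separable. We write $D^{(\alpha,\beta)} k$ for the derivative of order $\alpha$ in the first and $\beta$ in the second argument, and $D^\alpha \phi(x)$ for the function $D^{(\alpha,0)} k(x, \cdot)$.

\begin{lemma} \label{lem:derivative}
We have $\HH \subset C^p(\X)$. For $\abs{\alpha} \le p$ and $x \in \X$, the function $D^\alpha \phi(x)$ lies in $\HH$, has norm $w_\alpha(x) := \big(D^{(\alpha,\alpha)} k(x,x)\big)^{1/2}$, and satisfies $\ip{D^\alpha \phi(x)}{f}_\HH = D^\alpha f(x)$ for all $f \in \HH$.
\end{lemma}

\begin{proof}
Let $\Delta_h^\alpha f(x) = \sum_r b_r f(y_r)$ be the iterated forward difference quotient of order $\alpha$ with step $h$. For $f \in C^{\abs{\alpha}}$, the fundamental theorem of calculus writes it as an average of $D^\alpha f$ over points within distance $\abs{\alpha} h$ of $x$, so it tends to $D^\alpha f(x)$ as $h \to 0$. By the Cauchy--Schwarz inequality,
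\begin{equation*}
\abs{\Delta_h^\alpha f(x)}^2 = \Big\langle \sum_r b_r \phi(y_r),\, f \Big\rangle_\HH^2 \le \norm{f}_\HH^2 \sum_{r,s} b_r b_s\, k(y_r,y_s) = \norm{f}_\HH^2 \, \Delta_h^{(\alpha,\alpha)} k(x,x).
\end{equation*}
For $f \in \HH_0 \subset C^p(\X)$, letting $h \to 0$ gives
\begin{equation} \label{eq:bound}
\abs{D^\alpha f(x)} \le w_\alpha(x) \norm{f}_\HH.
\end{equation}
The functions $w_\alpha$ are continuous. Hence, if $f_n \in \HH_0$ converges to $f$ in $\HH$, then $D^\alpha f_n$ is locally uniformly Cauchy for all $\abs{\alpha} \le p$. It follows that every $f \in \HH$ is in $C^p(\X)$ and satisfies \eqref{eq:bound}. The functional $f \mapsto D^\alpha f(x)$ therefore has a Riesz representer $\psi \in \HH$. Taking $f = \phi(y)$ gives $\psi(y) = D^{(\alpha,0)} k(x,y)$, and taking $f = \psi$ gives $\norm{\psi}_\HH^2 = D^\alpha \psi(x) = w_\alpha(x)^2$.
\end{proof}

\section{Kernel-based representation and its estimation}
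\label{sec:main}

The Hilbert--Schmidt operators on $\HH$ form a separable Hilbert space. With $(u \otimes v) f = \ip{v}{f}_\HH\, u$, we have $\norm{u \otimes v}_{HS} = \norm{u}_\HH \norm{v}_\HH$ and $\ip{A}{g \otimes f}_{HS} = \ip{Af}{g}_\HH$. If a map $Z$ into this space has measurable coordinates and integrable norm, its mean $\overline{Z} = \int Z \, \dd\mu$ is the Riesz representer of $A \mapsto \int \ip{Z}{A}_{HS} \, \dd\mu$. In particular, $\norm{\overline{Z}}_{HS} \le \int \norm{Z}_{HS} \, \dd\mu$.

\subsection{Operators and empirical estimates}

By Lemma~\ref{lem:derivative}, the elements
\begin{equation*}
\dd\phi(x) = \sum_{\abs{\alpha} \le 2} c_\alpha(x) D^\alpha \phi(x)
\quad \text{and} \quad
\dd\phi_l(x) = \sum_{i=1}^d \sigma_{il}(x) D^{e_i} \phi(x)
\end{equation*}
represent $f \mapsto (\T f)(x)$ and $f \mapsto (\sigma_l^\top \nabla f)(x)$, respectively. Set $Z_0(x) = \phi(x) \otimes \phi(x)$ and
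\begin{equation*}
Z_1(x) =
\begin{cases}
\phi(x) \otimes \dd\phi(x) & \text{in the general case}, \\
\frac{1}{2} \sum_{l} \dd\phi_l(x) \otimes \dd\phi_l(x) + W(x) Z_0(x) & \text{in the symmetric case}.
\end{cases}
\end{equation*}
Then, for all $f, g \in \HH$,
\begin{equation} \label{eq:pointwise}
\ip{Z_0(x) f}{g}_\HH = f(x) g(x), \qquad \ip{Z_1(x) f}{g}_\HH = q_x(f,g).
\end{equation}
This also shows that the coordinates of $Z_0$ and $Z_1$ are measurable.

\begin{definition}
Given data $x_1, \dots, x_M \in \X$, let
\begin{equation*}
\Cov = \int Z_0 \, \dd\mu, \quad
\T_\HH = \int Z_1 \, \dd\mu, \quad
\hCov = \frac{1}{M} \sum_{m=1}^M Z_0(x_m), \quad
\hT = \frac{1}{M} \sum_{m=1}^M Z_1(x_m).
\end{equation*}
Furthermore, let $\Phi u = \sum_r u_r \phi(x_r)$, let $\HH^M$ be the range of $\Phi$, and define the matrices $D_W = \operatorname{diag}(W(x_1), \dots, W(x_M))$ and
\begin{equation*}
[G_0]_{mr} = k(x_m,x_r), \qquad [G_1^{(l)}]_{mr} = [\dd\phi_l(x_m)](x_r), \qquad [G_2]_{mr} = [\dd\phi(x_m)](x_r).
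\end{equation*}
\end{definition}

\begin{theorem} \label{thm:main}
Suppose that $\norm{Z_0}_{HS}$ and $\norm{Z_1}_{HS}$ are $\mu$-integrable.
\begin{enumerate}[label=(\roman*)]
\item The four operators above are Hilbert--Schmidt. For $f, g \in \HH$,
\begin{equation*}
\ip{\Cov f}{g}_\HH = \ip{f}{g}_\mu, \qquad \ip{\T_\HH f}{g}_\HH = \int q_x(f,g) \, \dd\mu(x).
\end{equation*}
If $\HH \subset \mathcal{D}(\T)$, the last expression equals $\ip{\T f}{g}_\mu$.

\item Let $f = \Phi u$ and consider the equation $\ip{\hT f}{g}_\HH = \lambda \ip{\hCov f}{g}_\HH$. In the general case, it holds for all $g \in \HH$ if $G_2 u = \lambda G_0 u$, and conversely if $\dim \HH^M = M$. In the symmetric case, it holds for all $g \in \HH^M$ if and only if
\begin{equation} \label{eq:symmetric}
\Big(\frac{1}{2} \sum_{l=1}^d \big(G_1^{(l)}\big)^{\!\top} G_1^{(l)} + G_0 D_W G_0\Big) u = \lambda\, G_0^2\, u.
\end{equation}

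\item If the data are i.i.d.\ with law $\mu$, or form an ergodic trajectory with stationary law $\mu$, then almost surely $\hCov \to \Cov$ and $\hT \to \T_\HH$ in Hilbert--Schmidt norm, and hence in operator norm.

\item Let the data be i.i.d.\ with law $\mu$, let $\kappa_j = \sup_x \norm{Z_j(x)}_{HS}$ be finite for $j = 0, 1$, and let $\delta \in (0,1]$. Then each of the bounds
\begin{equation*}
\norm{\hCov - \Cov}_{HS} \le \kappa_0 \sqrt{\frac{2 \log(2/\delta)}{M}}, \qquad
\norm{\hT - \T_\HH}_{HS} \le \kappa_1 \sqrt{\frac{2 \log(2/\delta)}{M}}
\end{equation*}
holds with probability at least $1 - \delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let us compare this statement with \cite{KNH}.
\begin{enumerate}[label=(\alph*), itemsep=0ex]
\item We have $\norm{Z_0}_{HS} = w_0^2$ and, in the two cases respectively,
\begin{equation*}
\norm{Z_1}_{HS} \le \sum_{\abs{\alpha} \le 2} \abs{c_\alpha}\, w_0 w_\alpha, \qquad
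\norm{Z_1}_{HS} \le \frac{1}{2} \sum_{i,j} \abs{a_{ij}}\, w_{e_i} w_{e_j} + \abs{W}\, w_0^2.
\end{equation*}
In \cite[Lemma 3.2]{KNH}, each of these terms is assumed to be integrable. In \cite[Lemma 3.8]{KNH}, the coefficients and the diagonal derivatives of the kernel are assumed to be bounded, the latter being used there as $\norm{D^\alpha \phi(x)}_\HH^2 = w_\alpha(x)^2$. These hypotheses imply ours.
\item The bounds in \cite{KNH} have the factor $2\sqrt{2}$ where ours have $\sqrt{2}$. Since $\log(4/\delta) \le 2 \log(2/\delta)$, part (iv) with $\delta/2$ shows that those larger bounds even hold simultaneously.
\item The symmetric eigenvalue problem is printed in \cite[Lemma 3.5]{KNH} without the transpose and without $D_W$. The computation given there yields \eqref{eq:symmetric} for $W \equiv 0$. The transpose is needed, see Example~\ref{ex:langevin}.
\end{enumerate}
\end{remark}

\subsection{Galerkin projection}

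\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
All four operators are means in the space of Hilbert--Schmidt operators. Pairing $\int Z_j \, \dd\mu$ with $g \otimes f$ gives the integral of \eqref{eq:pointwise}. The last assertion is \eqref{eq:green}.
\end{proof}

The remaining statements of \cite[Section 3]{KNH}, Lemma 3.3 and Proposition 3.9, follow in the same way as they do there.

\begin{corollary}
Let $f \in \HH \subset \mathcal{D}(\T)$. If $\T f \in \HH$, then $\T_\HH f = \Cov \T f$. If $\T_\HH f = \lambda \Cov f$, then $\T f - \lambda f$ is orthogonal to the closure of $\HH$ in $L^2_\mu$, so it vanishes when $\HH$ is dense.
\end{corollary}

\begin{proof}
By (i), $\ip{\T_\HH f - \Cov h}{g}_\HH = \ip{\T f - h}{g}_\mu$ for $g, h \in \HH$. Take $h = \T f$ or $h = \lambda f$.
\end{proof}

\subsection{Weak formulation and Gram matrices}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
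For any $\psi \in \HH$, we have $\sum_r u_r \psi(x_r) = \ip{\psi}{f}_\HH$. Thus the vectors $G_0 u$, $G_1^{(l)} u$, and $G_2 u$ list the values of $f$, $\sigma_l^\top \nabla f$, and $\T f$ at the data points. In the general case, this gives
\begin{equation*}
M \big(\hT - \lambda \hCov\big) f = \sum_{m=1}^M (\T f - \lambda f)(x_m)\, \phi(x_m) = \Phi (G_2 u - \lambda G_0 u),
\end{equation*}
and $\Phi$ is injective if $\dim \HH^M = M$. In the symmetric case, summing \eqref{eq:pointwise} over the data with $g = \Phi v$ gives
\begin{equation*}
M \ip{(\hT - \lambda \hCov) f}{g}_\HH = \frac{1}{2} \sum_{l=1}^d \big(G_1^{(l)} v\big)^{\!\top} G_1^{(l)} u + (G_0 v)^\top (D_W - \lambda I)\, G_0 u.
\end{equation*}
This vanishes for all $v \in \R^M$ exactly when \eqref{eq:symmetric} holds. Both identities extend linearly to complex $u$ and $\lambda$.
\end{proof}

The equation $G_2 u = \lambda G_0 u$ thus says that $\T f = \lambda f$ at the data points. This is kernel collocation in the sense of Kansa \cite{Kansa}.

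\subsection{Analysis}
\label{sec:analysis}

The kernel plays no further role. Let $Z$ be either $Z_0$ or $Z_1$, omit the subscript $HS$, and put $S_M = \sum_{m=1}^M (Z(x_m) - \overline{Z})$. The estimation error is then $\norm{S_M}/M$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
By the strong law of large numbers or Birkhoff's theorem, $\frac{1}{M} \sum_m h(x_m) \to \int h \, \dd\mu$ almost surely for each real-valued $h \in L^1_\mu$. Let $P_N$ project onto the first $N$ vectors of an orthonormal basis, and let $Q_N = I - P_N$. Then
\begin{equation*}
\frac{\norm{S_M}}{M} \le \frac{\norm{P_N S_M}}{M} + \frac{1}{M} \sum_{m=1}^M \norm{Q_N Z(x_m)} + \int \norm{Q_N Z} \, \dd\mu.
\end{equation*}
Apply the scalar result to the countably many coordinates of $Z$ and functions $\norm{Q_N Z}$. Almost surely, $\limsup_M \norm{S_M}/M \le 2 \int \norm{Q_N Z} \, \dd\mu$ for all $N$. By dominated convergence, the right-hand side tends to zero as $N$ exhausts the basis.
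\end{proof}

For the rate, it suffices to control the effect of a single sample.

\begin{lemma} \label{lem:step}
Let $\xi$ be a random vector in a separable real Hilbert space with $\norm{\xi} \le \kappa$. Then, for every fixed vector $s$,
\begin{equation*}
\E \cosh \norm{s + \xi - \E\xi} \le e^{\kappa^2/2} \cosh \norm{s}.
\end{equation*}
\end{lemma}

\begin{proof}
We may assume that $\kappa > 0$ and that the space is nontrivial. Write $s - \E\xi = r n$ with $r \ge 0$ and $\norm{n} = 1$. Put $Y = \ip{n}{\xi}/\kappa \in [-1,1]$ and $\theta = \E Y$, so that $r + \theta\kappa = \ip{n}{s}$. We have
\begin{equation*}
\norm{r n + \xi}^2 \le r^2 + 2 r \kappa Y + \kappa^2 = \frac{1+Y}{2} (r+\kappa)^2 + \frac{1-Y}{2} (r-\kappa)^2.
\end{equation*}
The function $\cosh\sqrt{t} = \sum_{j \ge 0} t^j/(2j)!$ is increasing and convex on $[0,\infty)$. Applying it and taking expectations, we obtain
\begin{equation*}
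\E \cosh \norm{r n + \xi} \le \frac{1+\theta}{2} \cosh(r+\kappa) + \frac{1-\theta}{2} \cosh(r-\kappa) = \frac{e^{r} \gamma(\kappa) + e^{-r} \gamma(-\kappa)}{2},
\end{equation*}
where $\gamma(t) = \cosh t + \theta \sinh t > 0$. Since $(\log\gamma)'' = 1 - (\gamma'/\gamma)^2 \le 1$, Taylor's formula gives $\gamma(t) \le e^{\theta t + t^2/2}$. The right-hand side is therefore at most $e^{\kappa^2/2} \cosh(r + \theta\kappa)$, and $\abs{r + \theta\kappa} \le \norm{s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
Let $\kappa = \sup_x \norm{Z(x)}$, which we may assume to be positive, and let $t > 0$. By independence, we can condition on $x_1, \dots, x_{m-1}$ and apply Lemma~\ref{lem:step} with $s = t S_{m-1}$ and $\xi = t Z(x_m)$. Doing so for $m = M, \dots, 1$ yields $\E \cosh(t \norm{S_M}) \le e^{M t^2 \kappa^2/2}$. Markov's inequality with $t = \varepsilon/\kappa^2$ now gives
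\begin{equation*}
\mathbb{P}\big(\norm{S_M} \ge M\varepsilon\big) \le \frac{e^{M t^2 \kappa^2/2}}{\cosh(t M \varepsilon)} \le 2\, e^{-M \varepsilon^2/(2\kappa^2)}.
\end{equation*}
For $\varepsilon = \kappa \sqrt{2 \log(2/\delta)/M}$, the last expression equals $\delta$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Applications}
\label{sec:applications}

We first evaluate the error bound for reversible molecular dynamics and then show that its numerical constant cannot be lowered.

\begin{example} \label{ex:langevin}
For $\dd X_t = -\nabla V(X_t) \, \dd t + \sqrt{2\beta^{-1}} \, \dd B_t$, we are in the symmetric case with $F = \beta V$, $\sigma = \sqrt{2\beta^{-1}} I$, and $W \equiv 0$. Take $k(x,x') = \exp(-\abs{x-x'}^2/(2\varsigma^2))$. By Lemma~\ref{lem:derivative}, the vectors $D^{e_i}\phi(x)$ are orthogonal with norm $1/\varsigma$. Hence $\kappa_1 = \sqrt{d}/(\beta\varsigma^2)$, and for i.i.d.\ data
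\begin{equation*}
\norm{\hT - \T_\HH}_{HS} \le \frac{1}{\beta\varsigma^2} \sqrt{\frac{2 d \log(2/\delta)}{M}}
\end{equation*}
with probability at least $1-\delta$. The bound does not depend on $V$. The matrices $G_1^{(l)}$ are antisymmetric here, so omitting the transpose in \eqref{eq:symmetric} would reverse the signs of the eigenvalues. \hfill$\triangle$
\end{example}

\begin{example}
Let $\mu$ be the standard normal distribution on $\R$, $k \equiv 1$, and $W(x) = \operatorname{sign}(x)$. Then $\HH$ consists of the constants, $Z_1(x) = W(x) I$, and $\kappa_1 = 1$. The error is the modulus of an average of $M$ independent signs. Suppose that (iv) held for all $M$ and $\delta$ with a constant $c > 0$ in place of $\sqrt{2}$. The central limit theorem would give $\mu(\abs{x} > t) \le 2 e^{-t^2/c^2}$ for all large $t$, which forces $c \ge \sqrt{2}$. \hfill$\triangle$
\end{example}

\section{Conclusion}
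\label{sec:conclusion}

We reduced the analysis of kernel gEDMD in \cite{KNH} to the pointwise formula \eqref{eq:pointwise} and two elementary inequalities, \eqref{eq:bound} and Lemma~\ref{lem:step}. The general and the symmetric case are covered by the same argument, and the numerical constant in the error bound is optimal. As in \cite{KNH}, the convergence statements concern the operators and not their spectra. Spectral error bounds for regularized estimators can be found in \cite{Kostic}.

\appendix

\section{Proof of Green's formula on the whole space}
\label{sec:proofs}

The following standard cutoff argument, cf.\ \cite{Gaffney}, supplements Remark~\ref{rem:green}. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{lemma}
Let $\X = \R^d$, $J \equiv 0$, $a, F \in C^1$, and $\norm{a(x)} \le c\,(1 + \abs{x}^2)$. Let $f, g \in C^2 \cap L^2_\mu$ satisfy $\T f \in L^2_\mu$, and suppose that $\nabla f^\top a \nabla f$, $\nabla g^\top a \nabla g$, and $W f g$ are in $L^1_\mu$. Then the identity in \eqref{eq:green} holds for $f$ and $g$ with the symmetric form $q_x$.
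\end{lemma}

\begin{proof}
Choose a smooth function $\chi$ that equals one for $\abs{x} \le 1$ and vanishes for $\abs{x} \ge 2$, and set $\chi_R(x) = \chi(x/R)$. Integration by parts with compact support gives
\begin{equation*}
\int \chi_R\, (\T f)\, g \, \dd\mu = \int \chi_R\, q_x(f,g) \, \dd\mu + \frac{1}{2} \int g\, \nabla f^\top a \nabla\chi_R \, \dd\mu.
\end{equation*}
The function $\nabla\chi_R^\top a \nabla\chi_R$ vanishes for $\abs{x} < R$, and the growth condition bounds it uniformly in $x$ and $R \ge 1$. The last integrand thus tends to zero pointwise and is dominated by a multiple of $\abs{g}\, (\nabla f^\top a \nabla f)^{1/2} \in L^1_\mu$. Letting $R \to \infty$ and using dominated convergence in all three terms proves the claim.
\end{proof}

\end{document}
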